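# Topological charges of mixing stationary random fields with values in a compact Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary random field with values in a compact manifold, whose neighbouring values are close, has a mean topological charge: a linear map from the cohomology of the manifold to the constant forms on the index space. We determine which charges are compatible with α-mixing when the manifold is simply connected. Up to dilation, and for every polynomial mixing exponent larger than $N-2$ on $\mathbb Z^N$, they are exactly those induced by morphisms from the Sullivan minimal model to the exterior algebra. Each of them is carried by a finitely dependent field with any prescribed positive $C^2$ marginal density and with bounded joint densities. We also show that a non-integer charge in degree less than $N$ prevents fast approximation by local functions of independent variables.

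**Keywords:** Random fields, Riemannian manifolds, Mixing condition, Finite dependence, Topological charge, Minimal model.

## 1. Introduction

Nonparametric inference for spatial data usually rests on stationarity and a mixing condition. Tran (1990) and Carbon et al. (1997) studied kernel density estimation in this setting for Euclidean data. Nefzi, Yao and Khardani (2025) treated α-mixing fields with values in a compact Riemannian manifold, using the estimator of Pelletier (2005).

Directions, rotations and shapes measured on a fine grid vary little between neighbouring sites. Such a field can wrap around the manifold at a positive rate, a feature with no Euclidean counterpart. This rate, its *charge*, is a higher-dimensional version of the asymptotic cycle of Schwartzman (1957), and a mean version of the lattice charge of Berg and Lüscher (1981). It obeys conservation laws. For instance, a charged field of unit vectors in three-dimensional space has level curves of arbitrarily large diameter, carrying a net flux in a fixed direction. One might expect this to force long-range dependence. We therefore ask: **which charges can a field carry while satisfying the assumptions of Nefzi et al. (2025)?**

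Two lines of work are close to this question. On the geometric side, the shadowing principle of Manin (2019) turns morphisms of differential algebras into Lipschitz maps. Berdnikov, Guth and Manin (2024) characterized the formal simply connected manifolds that receive a Lipschitz map of positive asymptotic degree from Euclidean space, and asked whether a non-formal one can. Their maps are deterministic, and averaging over translations does not provide mixing. On the probabilistic side, Holroyd and Liggett (2016) constructed finitely dependent proper colourings. Holroyd et al. (2017) and Chandgotia and Thorat (2026) found obstructions to finite dependence coming from height functions, that is, from cocycles of degree one. We know of no earlier classification in higher degrees.

We answer the question, up to dilation, for all simply connected compact manifolds and all lattice dimensions $N\ge2$. The answer is the same for polynomial mixing and for finite dependence, and it does not depend on the marginal density. For spheres, projective spaces, Grassmannians and rotation groups of dimension at least two, mixing imposes no constraint beyond those of ergodicity. In general, formality of the manifold is necessary for a mixing field to have non-zero mean degree.

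Our construction follows Manin's scheme of rounding real cochains one degree at a time. The new ingredient is to round with a Haar-distributed cochain, which gives exact stationarity and exact independence together. For the converse we smooth pulled-back forms over many scales, as Berdnikov et al. (2024) do, and use mixing to pass to a limit.

Section 2 contains the definitions and assumptions. The results are stated in Section 3 and proved in Section 4.

## 2. Technical background

Let $N\ge2$. We consider strictly stationary fields $X=(X_i,\ i\in\mathbb Z^N)$ with values in a smooth, compact, connected Riemannian manifold $(\mathcal M,g)$ without boundary, of dimension $d\ge2$. A stationary field on $\mathbb N^N$ extends to $\mathbb Z^N$. We write $|\cdot|$ for the maximum norm of $\mathbb R^N$. Stationarity always refers to translations by $\mathbb Z^N$.

### 2.1 Notations related to the topology of the manifold

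We embed $\mathcal M$ isometrically in $(\mathbb R^p,\|\cdot\|)$, and denote its distance and volume by $d_g$ and $\nu_g$. Fix $\rho_*>0$ such that the nearest-point projection $\Pi$ onto $\mathcal M$ is smooth on the $3\rho_*$-neighbourhood of $\mathcal M$.

Let $\Omega^*(\mathcal M)$ be the algebra of smooth forms, $\mathrm d$ its differential and $H^*(\mathcal M)$ its cohomology. Let $\Lambda_N$ be the algebra of constant forms on $\mathbb R^N$, with zero differential. A *morphism* is a map of real commutative differential graded algebras that preserves degree, unit, product and differential. A *quasi-isomorphism* is a morphism that induces an isomorphism in cohomology.

A simply connected $\mathcal M$ has a *minimal model*, unique up to isomorphism (Sullivan (1977), Félix et al. (2001)). This is a free graded-commutative algebra $\Lambda V$ on finite-dimensional spaces $V^n$, $n\ge2$, with a differential and a quasi-isomorphism $\mu:\Lambda V\to\Omega^*(\mathcal M)$. For each generator $v$, the element $\mathrm dv$ is a sum of products of at least two generators. We identify the cohomology of $\Lambda V$ with $H^*(\mathcal M)$.

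**Definition.** A degree-preserving linear map $Q:H^*(\mathcal M)\to\Lambda_N$ is *admissible* if there is a morphism $\phi:\Lambda V\to\Lambda_N$ such that $Q[z]=\phi(z)$ for every cocycle $z$.

To give $\phi$ is to solve the finite system of polynomial equations $\phi(\mathrm dv)=0$. For $\varepsilon>0$, the *dilation* $Q_\varepsilon$ equals $\varepsilon^kQ$ in degree $k$. Dilations preserve admissibility.

The manifold is *formal* if some morphism $\Lambda V\to(H^*(\mathcal M),0)$ induces the identity in cohomology. In that case the admissible maps are exactly the homomorphisms of graded algebras. Simply connected compact symmetric spaces and Kähler manifolds are formal.

### 2.2 The charge of a stationary random field

On $\mathbb R^N$ we use bounded measurable forms whose distributional differential is bounded. They form a differential algebra, and Lipschitz pull-back commutes with $\mathrm d$ (Whitney (1957)). For a bounded stationary random function or form $y$, put
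$$\langle y\rangle=\int_{[0,1]^N}\mathbb E\,y(x)\,dx .$$
Since $\mathbb Ey$ is periodic, $\langle \mathrm dy\rangle=0$.

Suppose that $d_g(X_i,X_j)\le\rho_*$ whenever $|i-j|\le1$. Using the multilinear weights $w_i(x)=\prod_l(1-|x_l-i_l|)_+$, define
$$\widetilde X(x)=\Pi\Big(\sum_iw_i(x)X_i\Big),\qquad x\in\mathbb R^N .$$
This map is smooth on each unit cube, and its Lipschitz constant has a non-random bound. The *charge* of $X$ is
$$Q_X:H^*(\mathcal M)\to\Lambda_N,\qquad Q_X[\omega]=\langle\widetilde X^*\omega\rangle. \tag{2.1}$$
The same formula defines the charge of any stationary, uniformly Lipschitz random map. The form $\mathbb E\widetilde X^*\omega$ is closed and periodic. Hence the coefficient $Q_X[\omega]_I$ of $dx_I$ is the expected integral of $\widetilde X^*\omega$ over a unit lattice face with directions $I$.

### 2.3 Assumptions

Let $\mathcal B(E)$ be the σ-field generated by $(X_i,\ i\in E)$, and let $\alpha$ be the strong mixing coefficient. The field is *finitely dependent* if $\mathcal B(E)$ and $\mathcal B(E')$ are independent whenever $\operatorname{dist}(E,E')$ exceeds a fixed number.

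**Assumption A1 (Small increments):** $X$ is stationary and, almost surely, $d_g(X_i,X_j)\le\rho_*$ for $|i-j|\le1$.

**Assumption A2 (Mixing):** There are $\theta>N-2$ and a finite function $s$ such that, for all disjoint non-empty finite sets $E,E'$,
$$\alpha(\mathcal B(E),\mathcal B(E'))\le s(\operatorname{Card}E,\operatorname{Card}E')\operatorname{dist}(E,E')^{-\theta}.$$

**Assumption A3 (Topology):** $\mathcal M$ is simply connected.

**Assumption A4 (Target density):** $f$ is a positive probability density of class $C^2$ on $\mathcal M$.

**Comments on the assumptions**

1. A1 serves to define the charge.
2. A2 is weaker than the mixing condition in Theorem 3.2 of Nefzi et al. (2025), where $\theta>2N$ and $s(n,m)\le C\min(n,m)$. We do not claim that $N-2$ is the best exponent.
3. A3 is relaxed in Corollary 3.1 and is not used in Theorem 3.3. We do not classify charges when the fundamental group is infinite.

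## 3. Results

We start with the constraint due to ergodicity alone, which is a form of the classical div–curl lemma.

**Proposition 3.1.** *The charge of an ergodic, stationary, uniformly Lipschitz random map $\mathbb R^N\to\mathcal M$ is a homomorphism of graded algebras.*

The next two theorems give the classification.

**Theorem 3.1.** *Under Assumptions A1 to A3, the charge $Q_X$ is admissible.*

**Theorem 3.2.** *Assume A3 and A4, and let $Q$ be admissible. There are $C,\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, there is a stationary finitely dependent field $X$ with the following properties:*

1. *$d_g(X_i,X_j)\le C\varepsilon\le\rho_*$ for $|i-j|\le1$;*
2. *$X_i$ has density $f$, and the pairs $(X_i,X_j)$, $i\ne j$, have densities bounded uniformly in $i,j$;*
3. *$Q_X=Q_\varepsilon$. More precisely, for each closed $k$-form $\omega$, $1\le k\le N$, almost surely*
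$$\widetilde X^*\omega=\varepsilon^kQ[\omega]+\mathrm d\xi\quad\text{for some $\xi$ with}\quad\|\xi\|_\infty\le C_\omega\varepsilon^{k-1}. \tag{3.1}$$

These fields satisfy the assumptions H2, H5 and H6 that Nefzi et al. (2025) place on the data.

**Corollary 3.1.** *Suppose that $\mathcal M$ has a finite fundamental group and a formal universal cover, and assume A4. Then the conclusion of Theorem 3.2 holds for the charge $Q$ of any ergodic field satisfying A1.*

**Corollary 3.2.** *(Mean degree) Under A3, let $N=d$. The following are equivalent:*

1. *some field satisfying A1 and A2 has non-zero charge on $H^d(\mathcal M)$;*
2. *some finitely dependent field satisfying A1 does;*
3. *$\mathcal M$ is formal and $H^*(\mathcal M)$ embeds in $\Lambda_d$ as a graded algebra.*

By Theorem C of Berdnikov et al. (2024), the third condition describes the manifolds called scalable. For example, the connected sum of $r$ copies of $\mathbb{CP}^2$ satisfies it exactly when $r\le3$.

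**Examples.** For the planar shape space $\mathbb{CP}^m$, the admissible charges correspond to the constant 2-forms $B$ with $B^{m+1}=0$. For $S^2=\mathbb{CP}^1$, every direction of flux therefore occurs when $N=3$, while $B\wedge B=0$ is required when $N\ge4$.

Admissibility is in general stronger than multiplicativity. Consider the $S^3$-bundle over $S^2\times S^2$ whose model has closed generators $a,b$ of degree 2 and generators $x,y,z$ of degree 3, with $\mathrm dx=a^2$, $\mathrm dy=ab$ and $\mathrm dz=b^2$. For $N=5$ there is an algebra homomorphism that vanishes on $H^2$ and sends $[ay-bx]$ to the volume form. It is not admissible, because $\phi(a)=\phi(b)=0$ forces $\phi(ay-bx)=0$.

Finally, we compare mixing with the other usual description of spatial dependence. Suppose that $X_i=G((e_{i+j})_{j\in\mathbb Z^N})$, with $G$ measurable and the $e_j$ i.i.d., and put
$$\Delta(L)=\mathbb E\big\|X_0-\mathbb E(X_0\mid e_j,\ |j|\le L)\big\|.$$

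**Theorem 3.3.** *Let such a field satisfy A1, and let $\omega$ be a closed $k$-form with integer periods, $0<k<N$. There is $C=C(\mathcal M,\rho_*,\omega)$ such that, for every set $I$ of $k$ directions and every integer $L\ge1$,*
$$\operatorname{dist}(Q_X[\omega]_I,\mathbb Z)\le CL^k\Delta(L). \tag{3.2}$$

Suppose that $Q$ is non-zero in some degree $0<k<N$ and that $\varepsilon$ is small. Classes with integer periods span $H^k(\mathcal M)$, so every such representation of the field of Theorem 3.2 has $\Delta(L)\ge cL^{-k}$. In particular, that field is not a finite-range function of i.i.d. variables. The first finitely dependent processes with this last property are due to Burton et al. (1993).

Let $\delta_j$ be the $L^2$ norm of the change in $X_0$ when $e_j$ is resampled. The Efron–Stein inequality gives $\Delta(L)\le\sum_{|j|>L}\delta_j$, and hence $\sum_j|j|^k\delta_j=\infty$. Thus these fields fall within the α-mixing theory of density estimation, but no representation of them satisfies the condition $\sum_j|j|^{5N/2}\delta_j<\infty$ of El Machkouri (2014).

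## 4. Proofs

For a differential algebra $A$, let $A[t,\mathrm dt]$ consist of the elements $a(t)+\mathrm dt\,b(t)$, where $a,b$ are polynomials with coefficients in $A$. The operator $\int_0^t$ sends such an element to $\int_0^tb$, and
$$\mathrm d\int_0^ty+\int_0^t\mathrm dy=y-y|_{t=0}. \tag{4.1}$$
A *homotopy* from a morphism $\sigma$ to a morphism $\beta$ is a morphism $\mathcal H$ into $A[t,\mathrm dt]$ whose values at $t=0$ and $t=1$ are $\sigma$ and $\beta$. For every cocycle $z$, it gives
$$\beta(z)-\sigma(z)=\mathrm d\int_0^1\mathcal H(z). \tag{4.2}$$
Both directions of the classification use the following standard formula (Griffiths and Morgan (1981), Manin (2019)). It follows directly from (4.1).

**Lemma 4.1.** *Let $\sigma:\Lambda V\to A$ be a morphism, and let $\mathcal H$ be a homotopy on $\Lambda V^{<n}$ from $\sigma$ to $\beta$. For $v\in V^n$ put*
$$\gamma(v)=\sigma(v)+\int_0^1\mathcal H(\mathrm dv).$$
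*Then $\mathrm d\gamma(v)=\beta(\mathrm dv)$. For any linear map $\eta:V^n\to A^{n-1}$, the formula*
$$\mathcal H(v)=\sigma(v)+\int_0^t\mathcal H(\mathrm dv)+\mathrm d(t\eta(v))$$
*extends $\mathcal H$ to a homotopy on $\Lambda V^{\le n}$ starting at $\sigma$, with $\beta(v)=\gamma(v)+\mathrm d\eta(v)$.*

Fix an even, smooth, compactly supported probability density $\chi$ on $\mathbb R^N$. For $R\ge1$ define
$$P_Ry(x)=\int\chi(u)\,y(x-Ru)\,du,\qquad h_Ry(x)=\int_0^R\!\!\int\chi(u)\,\iota_uy(x-ru)\,du\,dr,$$
where $\iota_u$ is contraction with $u$. Cartan's formula gives
$$\mathrm dh_R+h_R\mathrm d=1-P_R. \tag{4.3}$$
The scalar components of $h_R$ are integrals over $r\in[0,R]$ of convolutions with $r^{-N}\kappa(\cdot/r)$, where $\kappa(u)=\pm u_l\chi(u)$. Each such $\kappa$ has integral zero. In particular, $h_R$ annihilates constant forms, and its kernel has $L^1$ norm $O(R)$.

**Proof of Proposition 3.1:** Let $y,y'$ be pull-backs of closed forms. By (4.3), $(y-P_Ry)\wedge y'=\mathrm d(h_Ry\wedge y')$, so $\langle y\wedge y'\rangle=\langle P_Ry\wedge y'\rangle$. By the mean ergodic theorem, $P_Ry\to\langle y\rangle$ in mean square on the unit cube. Hence $\langle y\wedge y'\rangle=\langle y\rangle\wedge\langle y'\rangle$. ∎

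For Theorem 3.1 we may decrease $\theta$ so that $N-2<\theta<N$. Call a coefficient of a form $\widetilde X^*\omega$ a *basic function*. It is bounded, and its value at $x$ depends only on the sites of a unit cube containing $x$. An *expression of order $m$* is a random function built from basic functions by a fixed finite sequence of products, applications of $P_R$, and applications of components of $h_R$, the last occurring $m$ times in all.

**Lemma 4.2.** *Under A1 and A2, the following bounds hold uniformly in $R\ge1$.*

1. *If $T$ has order $m<\theta$, then $|\langle T\rangle|\le C$.*
2. *If the orders of $T_1,\dots,T_n$ add up to $m$, then for all $x_1,\dots,x_n$,*
$$\Big|\mathbb E\prod_{j}P_RT_j(x_j)-\prod_j\langle T_j\rangle\Big|\le CR^{m-\theta}.$$

*Proof.* Let $F=\prod_ay_a(x_a)$ and $G(u)=\prod_by_b(x_b-u)$ be finite products of basic functions, and let $\overline G=\int_{[0,1]^N}\mathbb EG(u)\,du$. We claim that, for $\kappa\in C_c^\infty(\mathbb R^N)$ and $r\ge1$,
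$$\Big|\int r^{-N}\kappa(u/r)\,\mathbb E[FG(u)]\,du-\mathbb EF\cdot\overline G\int\kappa\Big|\le Cr^{-\theta}, \tag{4.4}$$
uniformly in the points $x_a,x_b$.

Indeed, A2 and the covariance inequality for bounded variables give
$$|\operatorname{Cov}(F,G(u))|\le C\sum_{a,b}(1+|x_a-x_b+u|)^{-\theta}.$$
Since $\theta<N$, the integral of this bound against $r^{-N}|\kappa(u/r)|$ is $O(r^{-\theta})$. For the remaining term $\mathbb EF\,\mathbb EG(u)$, use the periodicity of $\mathbb EG$ and the estimate
$$\sum_{i\in\mathbb Z^N}r^{-N}\kappa((u+i)/r)=\int\kappa+O(r^{-N}),$$
which follows from Poisson summation. This proves (4.4).

Now write an expression as a multiple integral of a product of basic functions. The variable of each convolution translates exactly the factors on which that convolution acts. We can therefore apply (4.4) to one such variable while the others are held fixed.

For the first assertion, fix the scales $r_1,\dots,r_m$ in the $m$ occurrences of $h_R$. All convolution kernels then have bounded $L^1$ norm. If the largest scale is at least 1, apply (4.4) to its convolution, for which $\int\kappa=0$. We obtain
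$$|\langle T\rangle|\le C\int_{[0,\infty)^m}(1+\max_jr_j)^{-\theta}\,dr_1\cdots dr_m<\infty .$$
The case $m=0$ is trivial.

For the second assertion, apply (4.4) to the outer convolution in $P_RT_n$. The product of the $L^1$ norms of the other kernels is $O(R^m)$. Hence $P_RT_n(x_n)$ can be replaced by $\langle T_n\rangle$ at a cost of $O(R^{m-\theta})$. Repeat with the other factors, using that an expression of order $m_j$ is $O(R^{m_j})$. ∎

**Proof of Theorem 3.1:** Let $A$ be the algebra of random forms that are translation-equivariant functions of $X$ and that, together with their differentials, have non-random bounds. Put $\sigma=\widetilde X^*\mu$ and fix $R\ge1$. Apply Lemma 4.1 for $n=2,\dots,N$ with $\eta(v)=-h_R\gamma(v)$. By (4.3),
$$\beta(v)=P_R\gamma(v)+h_R\beta(\mathrm dv), \tag{4.5}$$
$$\mathcal H(v)=\sigma(v)+\int_0^t\mathcal H(\mathrm dv)+t\big(\beta(v)-\gamma(v)\big)-\mathrm dt\;h_R\gamma(v). \tag{4.6}$$

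*Step 1: counting orders.* Say that a form has order at most $m$ if its coefficients are fixed linear combinations of expressions of order at most $m$. We claim that, for $v\in V^n$:

- $\gamma(v)$, $\beta(v)$ and the part of $\mathcal H(v)$ without $\mathrm dt$ have order at most $n-2$;
- the coefficient of $\mathrm dt$ in $\mathcal H(v)$ has order at most $n-1$.

Each monomial of $\mathrm dv$ has $r\ge2$ factors, with degrees adding up to $n+1$. By induction, both $h_R\beta(\mathrm dv)$ and the coefficient of $\mathrm dt$ in $\mathcal H(\mathrm dv)$ have order at most $(n+1-2r)+1\le n-2$. The claim follows from (4.5), (4.6) and the definition of $\gamma$.

*Step 2: a limit.* Define a homomorphism of graded algebras $\phi_R:\Lambda V\to\Lambda_N$ by $\phi_R(v)=\langle\gamma(v)\rangle$ in degrees at most $N$, and by zero on the other generators. By Step 1 and Lemma 4.2(1), these values are bounded in $R$. Along a sequence $R\to\infty$, the maps $\phi_R$ therefore converge to a homomorphism of graded algebras $\phi$.

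*Step 3: factorization.* For every $z\in\Lambda V$ of degree at most $N$, we have
$$\langle\beta(z)\rangle=\phi_R(z)+O(R^{N-2-\theta}). \tag{4.7}$$
To see this, let $z=v_1\cdots v_r$ and iterate (4.5). Then $\beta(z)$ is the sum of $P_R\gamma(v_1)\cdots P_R\gamma(v_r)$ and of finitely many other terms. Each other term is built from forms $P_R\gamma(v)$ by products and at least one further application of $h_R$. Every term has total order at most $N-2$.

In each term, replace all the forms $P_R\gamma(v)$ by the constants $\phi_R(v)$. By Lemma 4.2(2) and the $L^1$ bound on the outer kernels, the expectation changes by $O(R^{N-2-\theta})$. The first term becomes $\phi_R(z)$. The others vanish, because $h_R$ annihilates constants. This proves (4.7).

*Step 4: conclusion.* If $v$ has degree less than $N$, then (4.7) gives $\phi(\mathrm dv)=\lim\langle\mathrm d\beta(v)\rangle=0$. For the other generators, $\phi(\mathrm dv)=0$ for reasons of degree. Thus $\phi$ is a morphism. If $z$ is a cocycle of degree at most $N$, then (4.2) gives $\langle\beta(z)\rangle=\langle\sigma(z)\rangle=Q_X[z]$. Hence $\phi(z)=Q_X[z]$ by (4.7). ∎

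We now prepare the proof of Theorem 3.2. Let $S$ be the simplicial complex whose simplices are *all* the non-empty finite subsets of $\mathbb Z^N$. Order the vertices lexicographically, so that translations preserve the order. For $E\subset\mathbb Z^N$, let $S_E$ be the subcomplex spanned by $E$. Every non-empty $S_E$ is a cone, and so is acyclic. We write $\delta$ for the coboundary, and $C^j$ and $Z^j$ for the groups of cochains and cocycles.

**Lemma 4.3.** *Let $G$ be a compact metrizable abelian group, $j\ge1$ and $b\in Z^{j+1}(S;G)$. Choose $a$ according to Haar measure on the non-empty coset $\{a\in C^j(S;G):\delta a=b\}$. For disjoint $E,E'$, the restrictions of $a$ to $S_E$ and $S_{E'}$ are independent. The law of each depends only on the corresponding restriction of $b$.*

*Proof.* Since $j\ge1$, any two $j$-cocycles on $S_E$ and $S_{E'}$ are coboundaries. Their primitives have a common extension to $S$, by zero. Hence the restriction map
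$$Z^j(S;G)\to Z^j(S_E;G)\times Z^j(S_{E'};G)$$
is onto. A continuous surjective homomorphism of compact groups preserves Haar measure, and the assertion follows by translation. ∎

The lemma fails for $j=0$. It will be applied with $j=n-1$ for each homotopy group $\pi_n(\mathcal M)$, which explains the role of A3.

We recall two classical tools.

*Polynomial forms.* For a simplicial set $K$, let $A(K)$ be the algebra of compatible real polynomial forms on its simplices. Integration is a chain map $\mathcal I$ from $A(K)$ to the normalized real cochains. There are a chain map $W$ in the opposite direction and an operator $D$ of degree $-1$, both linear and natural in $K$, such that
$$\mathcal IW=1,\qquad1-W\mathcal I=\mathrm dD+D\mathrm d,\qquad\mathcal ID=0. \tag{4.8}$$
See Dupont (1976); the last identity can be ensured by replacing $D$ with $(1-W\mathcal I)D$. By naturality, these operators act simplex by simplex.

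*The Postnikov tower* (May (1967), §25). Under A3 the groups $\pi_n=\pi_n(\mathcal M)$ are finitely generated. There are countable simplicial sets $K_1=\{*\},K_2,\dots$, cocycles $o_n\in Z^{n+1}(K_{n-1};\pi_n)$, and $(n+1)$-connected maps $\Theta_n:\mathcal M\to|K_n|$, compatible up to homotopy, with the following property. A simplicial map $K\to K_n$ is the same as a pair
$$F:K\to K_{n-1},\qquad c\in C^n(K;\pi_n),\qquad\text{with }\ \delta c=F^*o_n. \tag{4.9}$$
Let $c_n$ be the cochain corresponding to the identity of $K_n$.

The minimal model can be built along this tower, with $V^n=\operatorname{Hom}(\pi_n,\mathbb R)$. Write $\pi_n=\mathbb Z^{r_n}\oplus G_n$ with $G_n$ finite, and take the coordinates of $\mathbb Z^{r_n}$ as a basis of $V^n$. Suppose that a quasi-isomorphism $\mu':\Lambda V^{<n}\to A(K_{n-1})$ is given. For each basis element $v$, choose a cocycle $\mathrm dv\in\Lambda V^{<n}$ and a real cochain $u_v$ on $K_{n-1}$ such that
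$$\mathcal I\mu'(\mathrm dv)=v(o_n)+\delta u_v.$$
On $K_n$, put $\mu'(v)=W(v(c_n)+u_v)+D\mu'(\mathrm dv)$. By (4.8),
$$\mathrm d\mu'(v)=\mu'(\mathrm dv),\qquad\mathcal I\mu'(v)=v(c_n)+u_v. \tag{4.10}$$
The Hirsch lemma states that $\mu':\Lambda V^{\le n}\to A(K_n)$ is again a quasi-isomorphism. The resulting algebra is the minimal model of $\mathcal M$, and a cocycle $z\in\Lambda V^{\le n}$ represents the class $\Theta_n^*[\mathcal I\mu'(z)]$ (Griffiths and Morgan (1981); Félix et al. (2001), §§11 and 15).

Let $\phi$ induce $Q$, and let $0<\varepsilon\le1$. Let $\ell:|S|\to\mathbb R^N$ be affine on each simplex, with $\ell(i)=\varepsilon i$. The morphism $\sigma=\ell^*\phi:\Lambda V\to A(S)$ is translation invariant. Put $q=6^N$. Call a simplex *small* if it has at most $q$ vertices and diameter at most $6/\varepsilon$. We identify each simplex with a standard simplex using the order of its vertices.

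**Lemma 4.4.** *For every $n\ge1$ there are a random simplicial map $F_n:S\to K_n$ and a random homotopy $\mathcal H_n$ on $\Lambda V^{\le n}$, from $\sigma$ to $F_n^*\mu'$, with the following properties.*

1. *The law of $(F_n,\mathcal H_n)$ is translation invariant.*
2. *Its restrictions to $S_E$ and $S_{E'}$ are independent whenever $E\cap E'=\emptyset$.*
3. *On small simplices, $F_n$ takes values in a finite set, and each $\mathcal H_n(v)$ takes values in a bounded subset of a finite-dimensional space. These sets are non-random and do not depend on $\varepsilon$.*

*Proof.* The case $n=1$ is trivial. Let $n\ge2$, write $F=F_{n-1}$, and let $\gamma(v)$ be given by Lemma 4.1. For each basis element $v$ of $V^n$, put
$$b_v=\mathcal I\gamma(v)-F^*u_v\in C^n(S;\mathbb R).$$
Since $\mathrm d\gamma(v)=F^*\mu'(\mathrm dv)$, we have $\delta b_v=v(F^*o_n)$. This cochain is integer valued, so $b_v$ is a cocycle modulo 1.

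Conditionally on $(F,\mathcal H_{n-1})$, choose independently, each according to Haar measure,
$$a_v\in C^{n-1}(S;\mathbb R/\mathbb Z)\ \text{ with }\ \delta a_v=b_v\bmod1,$$
$$c'\in C^n(S;G_n)\ \text{ with }\ \delta c'=\text{the $G_n$-component of }F^*o_n .$$
Let $\widehat a_v$ be the representative of $a_v$ with values in $[0,1)$, and put
$$c_v=b_v-\delta\widehat a_v. \tag{4.11}$$
This cochain is integer valued, and $\delta c_v=v(F^*o_n)$. By (4.9), the cochains $(c_v)_v$ and $c'$ define a lift $F_n$ of $F$.

The form $\zeta_v=F_n^*\mu'(v)-\gamma(v)$ is closed. By (4.10), $\mathcal I\zeta_v=c_v-b_v=-\delta\widehat a_v$. Hence (4.8) gives
$$\zeta_v=\mathrm d\eta(v),\qquad\text{where }\ \eta(v)=D\zeta_v-W\widehat a_v .$$
Lemma 4.1 now provides a homotopy $\mathcal H_n$ that ends at $F_n^*\mu'$.

All these operations, including the conditional laws, commute with translations. This proves the first assertion.

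The restriction of $(F_n,\mathcal H_n)$ to $S_E$ is a function of the restrictions of $F$, $\mathcal H_{n-1}$, the $a_v$ and $c'$. By Lemma 4.3, the new choices on $S_E$ and on $S_{E'}$ are conditionally independent. Each conditional law depends only on the old data on the same subcomplex. Those old data are independent by induction, which proves the second assertion.

On a small simplex, $\sigma(v)$ is a constant form with coefficients bounded independently of $\varepsilon$. By induction, $\gamma(v)$ stays in a bounded finite-dimensional set and $F^*u_v$ takes finitely many values. Thus $b_v$ is bounded, and so is the integer cochain (4.11). Consequently $F_n$ and $F_n^*\mu'(v)$ take finitely many values. The formulas for $\eta(v)$ and $\mathcal H_n(v)$ then give the third assertion. ∎

The last lemma will fix the marginal law. It uses the method of Moser (1965) and does not need A3.

**Lemma 4.5.** *Under A4 there are an integer $J$ and a Lipschitz map $\Phi:[0,1]^J\times\mathcal M\to\mathcal M$, Lipschitz homotopic to $(u,y)\mapsto y$, such that $\Phi(\cdot,y)$ sends Lebesgue measure to $f\nu_g$ for every $y$.*

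*Proof.* Take $J=5p$, and let $u$ be uniform on $[0,1]^J$. By affine maps of $u$, form two independent vectors $U',U''$ in $\mathbb R^p$. The vector $U'$ is uniform on a centred cube containing the ball of radius $2\operatorname{diam}\mathcal M$. The coordinates of $U''$ are independent centred sums of four uniform variables, scaled so that $\|U''\|\le\rho_*$. Thus $U''$ has a $C^2$ density that is positive near 0.

Let $\operatorname{pr}_y$ be the orthogonal projection onto $T_y\mathcal M$, and put
$$Z_y=\exp_y(\operatorname{pr}_yU'),\qquad\Phi_0(u,y)=\Pi(Z_y+U'').$$
Integration along the normal fibres shows that $\Pi(z+U'')$ has a density $k(z,x)$ that is jointly $C^2$ and positive on the diagonal. The variable $Z_y$ is smooth in $y$ and has full support. Therefore $\Phi_0(u,y)$ has the positive, jointly $C^2$ density $f_y(x)=\mathbb Ek(Z_y,x)$.

Let $\psi_y$ be the mean-zero solution of $\operatorname{div}\operatorname{grad}\psi_y=f_y-f$. By Schauder estimates, the vector field
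$$\frac{\operatorname{grad}\psi_y}{(1-t)f_y+tf},\qquad0\le t\le1,$$
is jointly $C^1$ in $(t,y,x)$. So is its flow $T_y^t$. By the continuity equation, $T_y^t$ sends $f_y\nu_g$ to $((1-t)f_y+tf)\nu_g$. Set $\Phi(u,y)=T_y^1(\Phi_0(u,y))$. For the homotopy, decrease $t$ to 0 and then scale $U'$ and $U''$ to 0. ∎

**Proof of Theorem 3.2:** The constants denoted by $C$ do not depend on $\varepsilon$. We use the following consequence of the homotopy formula for forms.

(∗) Suppose that $Y_0,Y_1:\mathbb R^N\to\mathcal M$ are joined by a homotopy that is $C$-Lipschitz in time and $C\varepsilon$-Lipschitz in space. Then, for each closed $k$-form $\omega$, the difference $Y_1^*\omega-Y_0^*\omega$ has a primitive of size $O(\varepsilon^{k-1})$. The same holds for maps into $\mathbb R^N$ and constant forms.

*Step 1: a finitely dependent net.* Holroyd and Liggett (2016) constructed a stationary 1-dependent colouring of $\mathbb Z$ with four colours in which neighbours have different colours. As in their paper, for each non-zero $w\in\mathbb Z^N$ with $|w|\le1/\varepsilon$, colour the lines $i+\mathbb Zw$ by independent copies. The resulting tuples of colours form a stationary finitely dependent field, in which distinct sites at distance at most $1/\varepsilon$ receive different tuples.

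Go through the finitely many tuples in a fixed order. At each stage, select the sites with that tuple that have no previously selected site within distance $1/\varepsilon$. The selected set $\Gamma$ is stationary and finitely dependent. Its points are more than $1/\varepsilon$ apart, and every point of $\mathbb R^N$ is within $2/\varepsilon$ of it.

For $a\in\Gamma$, put $\lambda_a(x)=\min\{1,(3-\varepsilon|x-a|)_+\}$. At each $x$, some $\lambda_a(x)$ equals 1. At most $6^N$ of them are non-zero, and the corresponding points span a small simplex. The barycentric coordinates $\lambda_a/\sum_b\lambda_b$ therefore define a $C\varepsilon$-Lipschitz map $\lambda$ from $\mathbb R^N$ to the complex of small simplices. It satisfies
$$|\ell(\lambda(x))-\varepsilon x|\le3. \tag{4.12}$$

*Step 2: a map into $\mathcal M$.* Take $(F,\mathcal H)=(F_q,\mathcal H_q)$ from Lemma 4.4, independently of $\Gamma$. Let $\mathcal T$ be the finite Δ-complex formed by the simplices of $K_q$ in Lemma 4.4(3) and their faces, with degenerate simplices treated as ordinary ones. There is a natural map $\Theta':|\mathcal T|\to|K_q|$.

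Since $\dim\mathcal T<q$ and $\Theta_q$ is $(q+1)$-connected, there is a map $\Psi:|\mathcal T|\to\mathcal M$ with $\Theta_q\Psi$ homotopic to $\Theta'$. By piecewise linear approximation in $\mathbb R^p$ followed by $\Pi$, we may take $\Psi$ piecewise smooth on a subdivision. It does not depend on $\varepsilon$. Set
$$Y=\Psi\circ F\circ\lambda .$$
This map is stationary and $C\varepsilon$-Lipschitz. The value $Y(x)$ depends only on the restrictions of $\Gamma$ and $F$ to the sites within $3/\varepsilon$ of $x$.

Let $\omega$ be a closed $k$-form, $1\le k\le N$, and let the cocycle $z\in\Lambda V$ represent its class. We compare forms three times.

- On $|\mathcal T|$, the forms $\Psi^*\omega$ and $\mu'(z)$ are cohomologous. By de Rham's theorem for piecewise smooth forms, their difference has a fixed bounded primitive.
- On small simplices, $F^*\mu'(z)-\ell^*\phi(z)$ has the primitive $\int_0^1\mathcal H(z)$. This is uniformly bounded by Lemma 4.4(3).
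- By (4.12) and (∗), applied to the straight-line homotopy, $\lambda^*\ell^*\phi(z)-\varepsilon^k\phi(z)$ has a primitive of size $O(\varepsilon^{k-1})$.

The pull-backs to $\mathbb R^N$ of the first two primitives are also $O(\varepsilon^{k-1})$. Adding the three relations shows that $Y$ satisfies (3.1).

*Step 3: the densities.* Let $(e_i)$ and $(e_i')$ be independent families of i.i.d. uniform variables on $[0,1]^J$, independent of $(\Gamma,F)$. Let $\tau$ apply the function $2\operatorname{dist}(\cdot,\mathbb Z)$ to each coordinate. It sends Haar measure on $(\mathbb R/\mathbb Z)^J$ to Lebesgue measure on $[0,1]^J$. Put
$$U(x)=\tau\Big(\sum_{a\in\Gamma}\lambda_a(x)e_a+\varepsilon\sum_iw_i(x)e_i'\Big),\qquad Y'(x)=\Phi(U(x),Y(x)),\qquad X_i=Y'(i).$$
The maps $U$ and $Y'$ are $C\varepsilon$-Lipschitz. This gives the first assertion for small $\varepsilon$.

The field $X$ is stationary. Its restriction to a set $E$ is a function of the restrictions of $\Gamma,F,e,e'$ to the $3/\varepsilon$-neighbourhood of $E$. By Step 1 and Lemma 4.4(2), it is finitely dependent.

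Condition on $(\Gamma,F)$. Since $\lambda_a(i)=1$ for some $a$, the variable $U(i)$ is uniform. By Lemma 4.5, $X_i$ has density $f$. Next condition on $(\Gamma,F,e)$. The variables $U(i)$ are then independent, with densities at most $\varepsilon^{-J}$. Hence the $X_i$ are conditionally independent, with densities at most $\varepsilon^{-J}f$. The pair densities are therefore bounded by $\varepsilon^{-2J}\|f\|_\infty^2$.

*Step 4: the charge.* The homotopy of Lemma 4.5 joins $Y$ to $Y'$ as required in (∗). The maps $Y'$ and $\widetilde X$ are $C\varepsilon$-Lipschitz and within $C\varepsilon$ of each other. For small $\varepsilon$, projecting their straight-line homotopy by $\Pi$ joins them in the same way. Thus $\widetilde X$ satisfies (3.1). Finally, apply $P_R$ to (3.1). Since $\|P_R\,\mathrm d\xi\|_\infty\le C\|\xi\|_\infty/R$, taking expectations and letting $R\to\infty$ gives $Q_X=Q_\varepsilon$. ∎

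**Proof of Corollary 3.1:** Let $\varpi:\widehat{\mathcal M}\to\mathcal M$ be the universal cover, which is compact. Choose uniformly one of the finitely many lifts of the interpolated ergodic field. This gives a stationary, uniformly Lipschitz map into $\widehat{\mathcal M}$. Almost every ergodic component of its law projects to the original law, because the latter is ergodic.

The charge $\widehat Q$ of such a component satisfies $Q=\widehat Q\circ\varpi^*$. It is multiplicative by Proposition 3.1, and hence admissible by formality. Carry out Steps 1 and 2 above in $\widehat{\mathcal M}$, compose with $\varpi$, and carry out Steps 3 and 4 in $\mathcal M$. ∎

**Proof of Corollary 3.2:** The third condition implies the second by Theorem 3.2, and the second clearly implies the first.

Assume the first. By Theorem 3.1, some morphism $\phi:\Lambda V\to\Lambda_d$ is non-zero on $H^d(\mathcal M)$. By Poincaré duality, every non-zero homogeneous class divides the top class. Hence $\phi$ is injective in cohomology.

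We now use the following case of Proposition 4.1 of Milivojević, Stelzig and Zoller (2023). If $A\to B$ is a morphism, $H^*(A)$ satisfies Poincaré duality in dimension $d$, the map $H^d(A)\to H^d(B)$ is injective, and $B$ is formal, then $A$ is formal. The algebra $\Lambda_d$ has zero differential, so it is formal. Therefore $\mathcal M$ is formal. ∎

**Proof of Theorem 3.3:** We may take $I=\{1,\dots,k\}$. Write $\Delta=\Delta(L)$ and $Z_i=\mathbb E(X_i\mid e_j,\ |j-i|\le L)$.

Call a family of $2^k$ points of $\mathbb R^p$, indexed by the vertices of $[0,1]^k$, *good* if all its points lie within $2\rho_*$ of one point of $\mathcal M$. For a good family, interpolate multilinearly, project by $\Pi$ and integrate the pull-back of $\omega$. This function is smooth near the compact set of good families, so it extends to a Lipschitz function of all families.

For any configuration $z$, this defines a flux $\mathcal J_z$ on lattice $k$-faces, and by linearity on $k$-chains. For each face $\tau$,
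$$\mathbb E|\mathcal J_Z(\tau)-\mathcal J_X(\tau)|\le C\Delta,\qquad\mathbb P(Z\text{ is not good on }\tau)\le C\Delta. \tag{4.13}$$
The second bound follows from A1 and Markov's inequality. If $B$ is a $(k+1)$-dimensional lattice box with sides at most $4L+1$, then $\mathcal J_X(\partial B)=0$ by Stokes' theorem. Therefore
$$\mathbb E|\mathcal J_Z(\partial B)|\le CL^k\Delta. \tag{4.14}$$

Choose $n_1,\dots,n_k\in\{8L,8L+1\}$, and let $\mathbb T=\prod_l\mathbb Z/n_l\mathbb Z$. Apply the local rule defining $Z$ to i.i.d. variables on $\mathbb T\times\mathbb Z^{N-k}$. On any box with sides at most $4L+1$, the new field has the same law as $Z$.

Let $S_0$ and $S_1$ be its fluxes through two copies of $\mathbb T$ separated by $3L$ in direction $k+1$. These variables are independent and identically distributed. The slab between the two copies is a sum of $2^k$ boxes to which (4.14) applies. By Jensen's inequality,
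$$\mathbb E|S_0-\mathbb ES_0|\le\mathbb E|S_0-S_1|\le CL^k\Delta .$$
If the field is good on all faces of the first copy, the interpolations form a Lipschitz map from a $k$-torus to $\mathcal M$, and $S_0$ is an integer. By (4.13), this fails with probability at most $CL^k\Delta$. Hence $\operatorname{dist}(\mathbb ES_0,\mathbb Z)\le CL^k\Delta$.

Again by (4.13), $|\mathbb ES_0-n_1\cdots n_k\,Q_X[\omega]_I|\le CL^k\Delta$. Thus
$$\operatorname{dist}(n_1\cdots n_k\,Q_X[\omega]_I,\mathbb Z)\le CL^k\Delta$$
for each of the $2^k$ choices of $(n_l)$. The alternating sum of the products $n_1\cdots n_k$ is $((8L+1)-8L)^k=1$. The triangle inequality in $\mathbb R/\mathbb Z$ now gives (3.2). ∎
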